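\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\KL}{d_{\s{KL}}}
\allowdisplaybreaks

\begin{document}
\title{Testing Dependency of Weighted Random Graphs:\\ A Short Proof of the Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two weighted random graphs on $n$ vertices are observed, and one must decide whether they are independent or have dependent edge weights under a hidden vertex permutation. Oren-Loberman, Paslev and Huleihel gave conditions, for general weight distributions, under which no test does asymptotically better than guessing. We give a short, self-contained proof of their theorem. It bounds one fractional moment of the likelihood ratio, and uses no truncation, large deviations, spectral theory or Poisson approximation. It also removes the variance term and the symmetry assumption from the theorem. A small variation shows that the detection threshold is sharp, at $2\log n/n$ nats of mutual information per edge, whenever the $\chi^2$-divergence per edge is at most $n^{-1+o(1)}$.
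\end{abstract}

\section{Introduction}

Suppose that we are handed two weighted graphs on $n$ vertices. Either they were drawn independently, or some unknown relabeling of the second graph makes each of its edge weights dependent on the corresponding weight of the first. How weak must this dependence be for the two situations to be indistinguishable?

Wu, Xu and Yu \cite{WXY} answered this question for Gaussian weights and for dense Erd\H{o}s-R\'enyi graphs. Oren-Loberman, Paslev and Huleihel \cite{OPH} treated general weights. Their main result, the impossibility theorem \cite[Thm.~1]{OPH}, is proved by the conditional second moment method. That proof diagonalizes the likelihood kernel and conditions on a large-deviation event, defined through an inverse Chernoff exponent, for all large vertex sets at once. It then averages over the permutation with the help of \cite[eqs.~(47)--(48)]{WXY}. These bounds control joint exponential moments of the numbers of fixed points, transpositions and edge orbits of length two, and rest in turn on comparing cycle counts with Poisson variables.

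We prove the theorem without any of these steps, using two observations. First, we group the terms of the likelihood ratio by the \emph{set} of fixed points of the permutation, and apply $(x+y)^\theta\le x^\theta+y^\theta$ to the groups. Each group is a product of two independent factors, so its fractional moment can be read off directly. This replaces the conditioning. Second, a permutation with $c$ cycles has at most $nc$ edge orbits. As a result, all edges not contained in the fixed set are controlled by the single statistic $c$, and the identity $\E\,2^{c}=n+1$ replaces the estimates on cycle counts.

\paragraph{Related work.} The closest works are \cite{OPH} and \cite{WXY}. From \cite{WXY} we take the factorization over edge orbits, and the insight that the edges between fixed points are what spoil the plain second moment. Later sharp lower bounds for related models also truncate the likelihood ratio; see \cite{DD} for sparse graphs, \cite{AH1} for several Gaussian graphs, and \cite{AH2} for asymmetric Erd\H{o}s-R\'enyi graphs. Like Ding and Du \cite{DD}, we compute under the planted law.

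The subadditivity of $x^\theta$ is a classical device. It goes back at least to Gallager's proof of the coding theorem \cite{Gallager}, and Hayashi \cite{Hayashi} used it to bound the divergence of a random mixture through R\'enyi quantities of order $1+\theta$. R\'enyi divergences of order close to one also appear in the recovery bounds of Hou and Liu \cite{HL} for hidden weighted graphs. We are not aware of an earlier use of this device for the present lower bound.

\paragraph{Notation.} Logarithms are natural, and $\mathbb{S}_n$ is the symmetric group on $[n]=\{1,\dots,n\}$. For $\calS\subseteq[n]$, let $\Lambda_\calS$ be the set of two-element subsets (edges) of $\calS$, and put $\Lambda\triangleq\Lambda_{[n]}$. A permutation $\sigma$ sends the edge $f=\{i,j\}$ to $\sigma f\triangleq\{\sigma_i,\sigma_j\}$. We write $\calF(\sigma)\subseteq[n]$ for its set of fixed points, and $c(\sigma)$ for its number of cycles on $[n]$, fixed points included. The total variation distance and the Kullback-Leibler and $\chi^2$ divergences are $d_{\s{TV}}$, $\KL$ and $\chi^2$.

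\section{Problem Formulation}

\paragraph{Probabilistic model.} Let $\calP$ be the joint law of a pair of weights, which may depend on $n$, and let $\calQ$ be the product of its two marginals. We observe $\s{A}=(\s{A}_f)_{f\in\Lambda}$ and $\s{B}=(\s{B}_f)_{f\in\Lambda}$, and test
\begin{equation}\label{eqn:testing}
\begin{aligned}
&\calH_0:\ (\s{A}_f,\s{B}_f)\stackrel{\mathrm{i.i.d.}}{\sim}\calQ,\\
&\calH_1:\ (\s{A}_f,\s{B}_{\pi f})\stackrel{\mathrm{i.i.d.}}{\sim}\calP,\quad\text{given a hidden }\pi\sim\s{Unif}(\mathbb{S}_n).
\end{aligned}
\end{equation}
Our hypotheses always make $\chi^2(\calP\|\calQ)$ finite, so that $\calL\triangleq\mathrm{d}\calP/\mathrm{d}\calQ$ exists. We abbreviate
\[
d\triangleq\KL(\calP\|\calQ)=\E_\calQ[\calL\log\calL],\qquad
\kappa\triangleq\chi^2(\calP\|\calQ)=\E_\calQ(\calL-1)^2=\E_\calP\calL-1 .
\]
The likelihood ratio of \eqref{eqn:testing} is
\begin{equation}\label{eqn:LR}
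\s{L}_n=\frac{1}{n!}\sum_{\sigma\in\mathbb{S}_n}\prod_{f\in\Lambda}\calL(\s{A}_f,\s{B}_{\sigma f}).
\end{equation}

\paragraph{Learning problem.} Let $\s{R}_n^\star$ be the smallest sum of Type-I and Type-II error probabilities over all tests. Weak detection is impossible if $\s{R}_n^\star\to1$, and strong detection is possible if $\s{R}_n^\star\to0$. By Pinsker's inequality,
\begin{equation}\label{eqn:pinsker}
1-\s{R}_n^\star=d_{\s{TV}}(\pr_{\calH_1},\pr_{\calH_0})\le\sqrt{\tfrac12\KL(\pr_{\calH_1}\|\pr_{\calH_0})}.
\end{equation}

\section{Main Results}

\paragraph{Lower bound.} We prove \cite[Thm.~1]{OPH} in the following stronger form.

\begin{theorem}[Weak detection lower bound]\label{thm:main}
Fix $C\ge1$ and $\epsilon\in(0,2)$, and suppose that
\begin{equation}\label{eqn:cond}
\chi^2(\calP\|\calQ)\le\frac{C\log n}{n}\qquad\text{and}\qquad\KL(\calP\|\calQ)\le\frac{(2-\epsilon)\log n}{n}.
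\end{equation}
Then $\KL(\pr_{\calH_1}\|\pr_{\calH_0})=O(1/\log n)$. In particular, $\s{R}_n^\star=1-o(1)$.
\end{theorem}

\begin{rmk}
In \cite[Thm.~1]{OPH}, the conclusion $\s{R}_n^\star=1-o(1)$ is drawn from
\[
\chi^2(\calP\|\calQ)\le\frac{(2-\epsilon)\log n}{\alpha n},\qquad
\KL(\calP\|\calQ)+\delta_n\s{Var}_\calP(\log\calL)\le\frac{(2-\epsilon)\log n}{n},
\]
where $\alpha\in(0,1)$ and $\epsilon>0$ are fixed and $\omega(1)=\delta_n=o(\log n)$. One may take $\epsilon<2$, since decreasing $\epsilon$ weakens both conditions. The variance term is non-negative, so \eqref{eqn:cond} holds with $C=2/\alpha$. Thus Theorem~\ref{thm:main} contains that result in full. We do not need the standing assumptions of \cite{OPH} that the marginals agree, that $\calL$ is symmetric, and that $\KL(\calQ\|\calP)$ is finite.
\end{rmk}

\begin{example}[Gaussian case]
For standard normal weights with correlation $\rho$, we have $\kappa=\rho^2/(1-\rho^2)$ and $d=-\frac12\log(1-\rho^2)$. Theorem~\ref{thm:main} rules out weak detection when $\rho^2\le(4-\epsilon)\log n/n$, which is the negative part of \cite[Thm.~1]{WXY}.
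\end{example}

\paragraph{Sharp threshold.} The next result is a by-product, and plays no role in the proof of Theorem~\ref{thm:main}. It relaxes the condition on $\chi^2$ and records the matching upper bound.

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Fix $\epsilon\in(0,2)$, and suppose that $\chi^2(\calP\|\calQ)\le n^{-1+o(1)}$.
\begin{enumerate}
\item If $\KL(\calP\|\calQ)\le(2-\epsilon)\log n/n$, then $\s{R}_n^\star\to1$.
\item If $\KL(\calP\|\calQ)\ge(2+\epsilon)\log n/n$, then $\s{R}_n^\star\to0$.
\end{enumerate}
\end{theorem}

\begin{example}[Bernoulli case]
Let both weights be $\s{Bern}(\tau p)$, with $\calP(1,1)=\tau^2p$, where $p=n^{-o(1)}$ is bounded away from one. Put $h\triangleq\tau^2p(\log p^{-1}-1+p)$, and assume that $h=O(\log n/n)$. Then
\[
\kappa=\left(\frac{\tau(1-p)}{1-\tau p}\right)^2\le\tau^2\le n^{-1+o(1)}.
\]
The atom $(1,1)$ contributes exactly $h$ to $d=\E_\calQ[\calL\log\calL-\calL+1]$. The other atoms contribute $O(\tau^3p)=o(h)$, because $0\le x\log x-x+1\le(x-1)^2$. Theorem~\ref{thm:sharp} therefore places the threshold at $h=2\log n/n$, as in the dense case of \cite[Thm.~2]{WXY}, which has a separate proof there. If $p\to0$ then $\kappa/d\to\infty$, so Theorem~\ref{thm:main} alone does not reach this threshold.
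\end{example}

\section{Proofs}

Relabeling the vertices of $\s{B}$ does not change \eqref{eqn:LR}. Hence the law of $\s{L}_n$ under $\calH_1$ may be computed with $\pi=\s{Id}$. From now on, $\E$ without a subscript refers to this case, in which \emph{the pairs $(\s{A}_f,\s{B}_f)$ are i.i.d.\ with law $\calP$}. In particular,
\[
\KL(\pr_{\calH_1}\|\pr_{\calH_0})=\E\log\s{L}_n .
\]
Throughout, $n$ is large, so that $\kappa\le1$.

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Preliminaries on permutations}

\begin{lemma}\label{lem:cycles}
For $0\le t\le\frac12$, we have $\frac1{n!}\sum_{\sigma}e^{t\,c(\sigma)}\le(n+1)^{2t}$.
\end{lemma}

\begin{proof}
The number of $\sigma$-invariant subsets of $[n]$ is $2^{c(\sigma)}$. A given set of size $j$ is invariant under a uniform $\sigma$ with probability $1/\binom nj$. Summing over all sets gives the classical fact that $2^{c(\sigma)}$ has mean $n+1$. Now use $e^{tc}\le(2^c)^{2t}$ and Jensen's inequality.
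\end{proof}

\subsubsection{Two moment bounds}

The term of $\sigma$ in \eqref{eqn:LR} is $\s{X}_{\calF(\sigma)}\s{Y}_\sigma$, where
\[
\s{X}_\calS\triangleq\prod_{f\in\Lambda_\calS}\calL(\s{A}_f,\s{B}_f),\qquad
\s{Y}_\sigma\triangleq\prod_{f\in\Lambda\setminus\Lambda_{\calF(\sigma)}}\calL(\s{A}_f,\s{B}_{\sigma f}).
\]
We need one bound for each factor. The first uses an elementary substitute for the trace formula in \cite[Lemma~1]{OPH}.

\begin{lemma}\label{lem:Y}
For every $\sigma\in\mathbb{S}_n$, we have $\E\s{Y}_\sigma\le e^{\eta\,c(\sigma)}$, where $\eta\triangleq\kappa+n\kappa^2$.
\end{lemma}

\begin{proof}
The set $\Lambda\setminus\Lambda_{\calF(\sigma)}$ is a union of edge orbits of $\sigma$, and different orbits give independent factors of $\s{Y}_\sigma$. Write $\calL=1+g$. Since $\calP$ and $\calQ$ have the same marginals, $g$ has mean zero under $\calQ$ in each argument separately. For an orbit $O$, a change of measure gives
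\begin{align*}
\E\prod_{f\in O}\calL(\s{A}_f,\s{B}_{\sigma f})
&=\E_{\calH_0}\prod_{f\in O}\calL(\s{A}_f,\s{B}_f)\,\calL(\s{A}_f,\s{B}_{\sigma f})\\
&=\sum_{I,J\subseteq O}\E_{\calH_0}\Bigg[\prod_{f\in I}g(\s{A}_f,\s{B}_f)\prod_{f\in J}g(\s{A}_f,\s{B}_{\sigma f})\Bigg].
\end{align*}
By the Cauchy-Schwarz inequality, the $(I,J)$ integrand has $L^1$ norm at most $\kappa^{(|I|+|J|)/2}$. Its mean is zero if some weight occurs in exactly one factor. For a nonzero term, the weights of $\s{A}$ thus force $I=J$, and those of $\s{B}$ force $I=\sigma J$. Only $I=J=\emptyset$ and $I=J=O$ remain, so the orbit contributes at most $1+\kappa^{|O|}$.

It remains to count orbits. An orbit of length one outside $\Lambda_{\calF(\sigma)}$ is a $2$-cycle of $\sigma$, so there are at most $c(\sigma)$ of these. Next, mark one vertex in each cycle of $\sigma$. Every orbit contains an edge with a marked endpoint, so there are at most $n\,c(\sigma)$ orbits in all. Hence
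\[
\E\s{Y}_\sigma\le(1+\kappa)^{c(\sigma)}(1+\kappa^2)^{n\,c(\sigma)}\le e^{\eta\,c(\sigma)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:X}
For $0<\theta\le1$, we have $\E_\calP\calL^\theta\le e^{\theta(d+\theta\kappa)}$.
\end{lemma}

\begin{proof}
Since $\E_\calP\calL^\theta=\E_\calQ\calL^{1+\theta}$, it suffices to show that
\[
x^{1+\theta}\le x+\theta x\log x+\theta^2(x-1)^2,\qquad x\ge0.
\]
The two sides have the same value and slope at $x=1$. Comparing their second derivatives amounts to
\begin{equation}\label{eqn:bernoulli}
(1+\theta)x^\theta\le1+2\theta x,
\end{equation}
which follows from $x^\theta\le1-\theta+\theta x$.
\end{proof}

\subsubsection{The fractional moment}

Put $\theta\triangleq\epsilon/(2C)\in(0,1)$ and $m\triangleq n/\log^3n$. By \eqref{eqn:cond},
\begin{equation}\label{eqn:params}
m\kappa=O\!\left(\frac1{\log^2n}\right),\qquad
\eta=O\!\left(\frac{\log^2n}{n}\right),\qquad
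d+\theta\kappa\le\frac{(2-\epsilon/2)\log n}{n}.
\end{equation}
Group the terms of \eqref{eqn:LR} by their fixed sets:
\begin{equation}\label{eqn:split}
\s{L}_n=\s{U}+\sum_{|\calS|>m}\s{Z}_\calS,\qquad
\s{U}\triangleq\sum_{|\calS|\le m}\s{Z}_\calS,\qquad
\s{Z}_\calS\triangleq\s{X}_\calS\cdot\frac1{n!}\sum_{\sigma:\,\calF(\sigma)=\calS}\s{Y}_\sigma .
\end{equation}
The two factors of $\s{Z}_\calS$ are independent. Indeed, the first involves only the pairs $(\s{A}_f,\s{B}_f)$ with $f\in\Lambda_\calS$, and the second involves only the other pairs.

\paragraph{Few fixed points.} We have $\E\s{X}_\calS=(1+\kappa)^{|\Lambda_\calS|}$. If $\calS=\calF(\sigma)$ and $|\calS|\le m$, then $|\Lambda_\calS|\le|\calS|^2\le m\,c(\sigma)$. Lemmas~\ref{lem:Y} and~\ref{lem:cycles}, together with \eqref{eqn:params}, give
\begin{equation}\label{eqn:few}
\E\s{U}\le\frac1{n!}\sum_\sigma e^{(m\kappa+\eta)c(\sigma)}\le(n+1)^{2(m\kappa+\eta)}=1+O(1/\log n).
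\end{equation}

\paragraph{Many fixed points.} Let $|\calS|=k>m$. At most $(n-k)!\le n!/k!$ permutations have fixed set $\calS$. By independence, Jensen's inequality and Lemma~\ref{lem:Y},
\begin{equation}\label{eqn:many}
\E\s{Z}_\calS^\theta\le\big(\E_\calP\calL^\theta\big)^{\binom k2}\left(\frac{e^{\eta n}}{k!}\right)^{\theta}.
\end{equation}
By Lemma~\ref{lem:X}, \eqref{eqn:params} and $\binom k2\le kn/2$, the first factor is at most $n^{\theta k(1-\epsilon/4)}$. Since $k>n/\log^3n$, we also have, uniformly in $k$,
\[
k!\ge(k/e)^k=n^{k-o(k)},\qquad e^{\eta n}=n^{o(k)},\qquad\binom nk\le(en/k)^k=n^{o(k)}.
\]
Therefore,
\begin{equation}\label{eqn:manysum}
\sum_{|\calS|>m}\E\s{Z}_\calS^\theta\le\sum_{m<k\le n}n^{-\theta\epsilon k/4+o(k)}\le\sum_{k>m}2^{-k}\le2^{1-m}.
\end{equation}

\paragraph{Combining the two bounds.} The function $x^\theta$ is subadditive and concave. Hence \eqref{eqn:split}, \eqref{eqn:few} and \eqref{eqn:manysum} give
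\[
\E\s{L}_n^\theta\le(\E\s{U})^\theta+\sum_{|\calS|>m}\E\s{Z}_\calS^\theta\le1+O(1/\log n).
\]
It follows that $\E\log\s{L}_n\le(\E\s{L}_n^\theta-1)/\theta=O(1/\log n)$. By \eqref{eqn:pinsker}, this proves Theorem~\ref{thm:main}.\qed

\begin{rmk}
The choice $\theta=1$ would give the plain second moment, $\E\s{L}_n=\E_{\calH_0}\s{L}_n^2$, in which each edge inside $\calS$ costs $\log(1+\kappa)$. A small $\theta$ lowers this cost to nearly $d$. The price is that the number $\binom nk$ of groups is not raised to the power $\theta$. This is harmless, because for $k>m$ that number is negligible against any fixed power of $k!$.
\end{rmk}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\subsubsection{Lower bound}

We repeat the argument with an exponent that depends on $|\calS|$. Put $r\triangleq\max\{n\kappa,\log n\}=n^{o(1)}$, and use \eqref{eqn:split} with $m\triangleq n/r^3$. Then $m\kappa\le1/\log^2n$ and $\eta\le2r^2/n$. So \eqref{eqn:few} still holds, and $e^{\eta n}/k!\le n^{-k+o(k)}$ uniformly in $m<k\le n$. The bound \eqref{eqn:many} is valid for every $\theta\in(0,1]$.

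We first rescale Lemma~\ref{lem:X}. Applying \eqref{eqn:bernoulli} at $x/r$ and comparing second derivatives as before, we get
\[
x^{1+\theta}\le1+(1+\theta)(x-1)+\theta r^\theta\Big[x\log x-x+1+\frac\theta r(x-1)^2\Big].
\]
Since $\kappa/r\le1/n$, this yields
\begin{equation}\label{eqn:rescaled}
\E_\calP\calL^\theta\le\exp\big[\theta r^\theta(d+1/n)\big].
\end{equation}
For $m<k\le n$, let
\[
\theta_k\triangleq\frac{6\log(en/k)}{\epsilon\log n},\qquad\gamma\triangleq\frac{6\log r}{\epsilon\log n}=o(1).
\]
For large $n$ we have $1/\log n\le\theta_k\le1$ and $kr^{\theta_k}=k(en/k)^\gamma\le e^\gamma n$. Hence
\[
\binom k2r^{\theta_k}(d+1/n)\le\big(1-\epsilon/2+o(1)\big)\,k\log n ,
\]
uniformly in $k$. For $|\calS|=k$, the bounds \eqref{eqn:many} and \eqref{eqn:rescaled} now give $\E\s{Z}_\calS^{\theta_k}\le n^{-\theta_k\epsilon k/3}=(en/k)^{-2k}$. Therefore,
\[
\sum_{|\calS|>m}\E\s{Z}_\calS^{\theta_{|\calS|}}\le\sum_{m<k\le n}(en/k)^{-k}\le2^{1-m}.
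\]

To combine different exponents, note that $\s{U}\le e^{\s{U}-1}$ and $1\le e^{\s{U}}$ imply
\[
\s{L}_n\le e^{\s{U}-1}\prod_{|\calS|>m}(1+e\s{Z}_\calS).
\]
Moreover, $\theta\log(1+x)\le\log(1+x^\theta)\le x^\theta$ for $x\ge0$ and $0<\theta\le1$. Thus
\[
\E\log\s{L}_n\le\E\s{U}-1+e\log n\sum_{|\calS|>m}\E\s{Z}_\calS^{\theta_{|\calS|}}\le O(1/\log n),
\]
and \eqref{eqn:pinsker} gives $\s{R}_n^\star\to1$.

\subsubsection{Upper bound}

This is the usual first moment argument (cf.\ \cite[Sec.~2]{WXY}). Decide $\calH_1$ when $\s{L}_n\ge n$. By Markov's inequality, the Type-I error probability is at most $1/n$.

For the Type-II error, keep only $\sigma=\s{Id}$ in \eqref{eqn:LR}, so that $\s{L}_n\ge\s{X}_{[n]}/n!$. An error then requires $\log\s{X}_{[n]}<(n+1)\log n$. The variable $\log\s{X}_{[n]}$ is a sum of i.i.d.\ terms, and its mean is $\binom n2d\ge(1+\epsilon/2)(n-1)\log n$. Its variance is at most $\binom n2\kappa$, by the inequality $x\log^2x\le(x-1)^2$, which is also used in \cite[Rmk.~1]{OPH}. By Chebyshev's inequality, the Type-II error probability is $O(\kappa/\log^2n)=o(1)$.\qed

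\section{Conclusion and Outlook}

The impossibility theorem of \cite{OPH} follows from one fractional moment of the untruncated likelihood ratio, once its terms are grouped by fixed set. The weight distribution enters only through the two numbers $d$ and $\kappa$. We have not revisited the algorithmic and low-degree results of \cite{OPH}. Two questions remain about the reach of the method.
\begin{enumerate}
\item For Erd\H{o}s-R\'enyi graphs with polynomially small edge density, the threshold is governed by densest subgraphs \cite{DD}, and short edge orbits outside the fixed set matter. Can a finer grouping of the permutations remove the truncation there as well?
\item Does the argument extend to more than two graphs with general weights? The Gaussian threshold is known from \cite{AH1}.
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{WXY} Y.~Wu, J.~Xu, and S.~H.~Yu, ``Testing correlation of unlabeled random graphs,'' \emph{Ann. Appl. Probab.}, vol.~33, no.~4, 2023. arXiv:2008.10097.

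\bibitem{OPH} M.~Oren-Loberman, V.~Paslev, and W.~Huleihel, ``Testing dependency of weighted random graphs,'' arXiv:2409.14870, 2024.

\bibitem{DD} J.~Ding and H.~Du, ``Detection threshold for correlated Erd\H{o}s-R\'enyi graphs via densest subgraphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~8, 2023. arXiv:2203.14573.

\bibitem{AH1} T.~Ameen and B.~Hajek, ``Sharp detection threshold for correlation among multiple unlabeled Gaussian networks,'' arXiv:2504.16279.

\bibitem{AH2} T.~Ameen and B.~Hajek, ``Converse bounds for multiple graph alignment and correlation detection based on last matching,'' arXiv:2608.14450, 2026.

\bibitem{Gallager} R.~G.~Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~1, pp.~3--18, 1965.

\bibitem{Hayashi} M.~Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~6, pp.~3989--4001, 2011.

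\bibitem{HL} Z.~Hou and J.~Liu, ``Recovery thresholds for hidden weighted sparse graphs,'' arXiv:2606.14335, 2026.

\end{thebibliography}

\end{document}
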